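# Sharp Perturbation Bounds and a Shortest General Formula for the Dual Core-EP Inverse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\widehat A=A+\epsilon B$ be a real square dual matrix whose standard part is not nilpotent and has index at most $m$, and let $A^\oplus+\epsilon R$ be its core-EP inverse. We prove that $\|R\|\le c\,\|A^\oplus\|_2^2\|B\|$, with $c$ explicit in $m$ and $\kappa=\|A\|_2\|A^\oplus\|_2$. The Frobenius norm constant is best possible for all $m$ and $\kappa$. The spectral norm constant is best possible when the exponent in the defining equations is left free. When that exponent must equal the index, it is best possible for $\kappa=1$ and within a factor $2/\sqrt3$ otherwise. With the larger of the two inverse norms in place of $\|A^\oplus\|_2$, the same bounds hold for finite perturbations of real matrices that do not lower the core rank. Finally, we express $R$ with $2m+1$ terms in $B$ and $B^T$. In the worst case, no deterministic algorithm can apply $R$ to a vector using fewer than $2m+1$ products with these two matrices.

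## 1 Introduction

A dual number has the form $a+\epsilon b$, where $a,b$ are real and $\epsilon^2=0$. Matrices of dual numbers carry a quantity together with its first-order variation, and they are widely used in kinematics. Singular dual linear systems call for generalized inverses, whose existence is more delicate than in the real case.

Udwadia et al. (2020) showed that the dual Moore–Penrose inverse can fail to exist. Wang and Gao (2023) treated the dual core inverse, and Mei et al. (2026) gave further representations of it. Zhong and Zhang (2023) studied the dual Drazin inverse, and Wang et al. (2024) introduced a weak version of it. Sitha, Sahoo and Thome (2025) carried the core-EP inverse of Manjunatha Prasad and Mohana (2014) over to dual matrices. They obtained existence criteria for this dual core-EP generalized inverse (DCEPGI), a dual core-EP decomposition, and a compact formula which has $4m+1$ terms in $B$ and $B^T$ when written out. They proposed perturbation bounds as a further problem.

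The model for such bounds is Wedin's (1973) inequality for the Moore–Penrose inverse, whose spectral norm constant is the golden ratio. Ma (2018) and Ma and Stanimirović (2019) bounded perturbations of the core and core-EP inverses under range conditions. Gao et al. (2021) studied continuity, differentiation and error bounds for the core-EP inverse, and Zhou et al. (2021) analyzed a related class of perturbed matrices. We know of no earlier determination of the best constants for perturbations that move the range of $A^m$.

Motivated by this, we ask how small the bounds for the DCEPGI can be made and how far its compact formula can be shortened. For an integer $m\ge1$ and a real number $\kappa\ge1$, put

$$s=\sqrt{\kappa^2-1},\qquad \sigma=1+\kappa+\dots+\kappa^{m-1},\qquad L=(I-\kappa J)^{-1},$$

where $J$ is the $m\times m$ upper shift matrix. With $e_1$ the first coordinate vector of $\mathbb R^m$, define

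$$c_2(m,\kappa)=\left\|\begin{bmatrix}1+s\sigma&\sigma\\ \sigma&0\end{bmatrix}\right\|_2=\frac{1+s\sigma+\sqrt{(1+s\sigma)^2+4\sigma^2}}{2},\tag{1.1}$$

$$c_F(m,\kappa)=\|H\|_2,\qquad H=\begin{bmatrix}1&s\,e_1^TL\\ 0&\sqrt2\,L\end{bmatrix}.\tag{1.2}$$

Thus $c_2(1,1)$ is the golden ratio, and both constants are asymptotic to $\kappa^m$ as $\kappa\to\infty$. For non-nilpotent standard parts of index at most $m$, our contributions are the following.

- We bound the infinitesimal part of the dual core-EP inverse with the constants $c_2$ and $c_F$.
- We attain $c_F$ by matrices having a DCEPGI, and we attain $c_2$ when the exponent in the definition is free. For the DCEPGI itself we find the exact spectral constant when $\kappa=1$ or $m=1$, and determine it within a factor $2/\sqrt3$ otherwise.
- We prove a Wedin-type inequality with the same constants for real perturbations of any size that do not lower the core rank. Both constants are optimal for every $\kappa>1$.
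- We show that a general formula needs exactly $2m+1$ terms. For each $q\le 2m$, we determine within a factor two the least worst-case error of deterministic algorithms that use $q$ products with $B$ or $B^T$.

Section 2 collects definitions and block forms. Section 3 proves the bounds, and Section 4 constructs the extremal matrices. Section 5 treats compact formulas and dual linear systems. Section 6 lists some remaining questions.

## 2 Preliminary results

We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\operatorname{Ind}(A)$ for the least $k\ge0$ with $\operatorname{rank}A^{k+1}=\operatorname{rank}A^k$. The transpose of $\widehat A=A+\epsilon B$ is $A^T+\epsilon B^T$. Empty blocks are allowed in partitioned matrices. Sums over $j$ always run from $0$ to $m-1$.

Consider the equations

$$(\widehat A\widehat X)^T=\widehat A\widehat X,\qquad \widehat A\widehat X^2=\widehat X,\qquad \widehat X\widehat A^{k+1}=\widehat A^k.\tag{2.1}$$

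**Lemma 2.1** (Gao and Chen 2018). *For a given element $\widehat A$ of a ring with involution, at most one $\widehat X$ satisfies (2.1) for some $k\ge1$.*

**Definition 1.** A matrix satisfying (2.1) for some $k$ is the *core-EP inverse* $\widehat A^\oplus$. The same notation is used for real matrices. Following Sitha et al. (2025), we say that *the DCEPGI exists* if one can take $k=\operatorname{Ind}(A)$.

**Lemma 2.2** (Wang 2016). *If $A\in\mathbb R^{n\times n}$, there is an orthogonal $U$ such that*

$$A=U\begin{bmatrix}T_1&T_2\\O&N\end{bmatrix}U^T,\qquad A^\oplus=U\begin{bmatrix}T_1^{-1}&O\\O&O\end{bmatrix}U^T,\tag{2.2}$$

*where $T_1$ is nonsingular and $N$ is nilpotent of index $\operatorname{Ind}(A)$.*

The order of $T_1$ is the *core rank* of $A$. The orthogonal projector $P=AA^\oplus$ has this rank and satisfies $PA^\oplus=A^\oplus P=A^\oplus$.

The next lemma is a version of Theorems 4.1 and 4.7 of Sitha et al. (2025). We include a proof because we need it without their side conditions.

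**Lemma 2.3.** *Let $\widehat A=A+\epsilon B$, with $A$ as in (2.2) and $\operatorname{Ind}(A)\le m$. Put*

$$U^TBU=\begin{bmatrix}B_1&B_2\\B_3&B_4\end{bmatrix},\qquad Z=\sum_jN^jB_3T_1^{-j-1},\qquad \Gamma=\begin{bmatrix}O&-Z^T\\Z&O\end{bmatrix}.$$

*Then $\widehat A^\oplus=A^\oplus+\epsilon R$ exists, and*

$$U^TRU=\begin{bmatrix}-T_1^{-1}(B_1+T_2Z)T_1^{-1}&T_1^{-1}Z^T\\ ZT_1^{-1}&O\end{bmatrix}.\tag{2.3}$$

*The DCEPGI exists if $B_4=ZT_2$. When $\operatorname{Ind}(A)=1$, this condition is also necessary.*

*Proof.* Since $N^m=O$, telescoping gives $ZT_1-NZ=B_3$. The matrix $\widehat U=U(I+\epsilon\Gamma)$ satisfies $\widehat U^T\widehat U=I$. Multiplying out, we obtain $\widehat U^T\widehat A\widehat U=U^TAU+\epsilon C$, where

$$C=\begin{bmatrix}B_1+T_2Z&B_2-T_1Z^T+Z^TN\\O&B_4-ZT_2\end{bmatrix}.\tag{2.4}$$

Thus $\widehat U^T\widehat A\widehat U$ is block upper triangular, with diagonal blocks $\widehat T_1=T_1+\epsilon(B_1+T_2Z)$ and $\widehat N=N+\epsilon(B_4-ZT_2)$.

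The matrix $\widehat X=\widehat U\operatorname{diag}(\widehat T_1^{-1},O)\widehat U^T$ satisfies the first two equations of (2.1). It satisfies the third exactly when $\widehat N^k=O$. This holds for $k=2m$, because $\widehat N^m$ is a multiple of $\epsilon$. Expanding $\widehat X$ gives (2.3). By Lemma 2.1, the DCEPGI exists exactly when $\widehat N^{\operatorname{Ind}(A)}=O$, which yields the last two assertions. ∎

The *dual core part* in the dual core-EP decomposition is $\widehat A\widehat A^\oplus\widehat A$. Since $\widehat A\widehat A^\oplus=\widehat U\operatorname{diag}(I,O)\widehat U^T$, its infinitesimal part is

$$T_0=PB+U\begin{bmatrix}O&Z^T\\Z&O\end{bmatrix}U^TA.\tag{2.5}$$

## 3 Perturbation bounds

In this section, one estimate gives both the dual and the real bounds. Its Frobenius norm part uses the standard embedding of a nilpotent contraction in a truncated shift, as in Haagerup and de la Harpe (1992).

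**Lemma 3.1.** *Let $A$ be as in (2.2), with $N^m=O$, $\|T_1^{-1}\|_2\le1$ and $\|A\|_2\le\kappa$, where $\kappa\ge1$. Let $E$ have block rows $E_1,E_2$, and let $Y$ be square with $\|Y\|_2\le1$. Suppose that*

$$Z=(NZ+E_2)Y,\qquad V=T_1^{-1}(E_1+T_2Z).$$

*Then*

1. $\|T_1^{-1}T_2\|_2\le s$;
2. $\|Z\|_2\le\sigma\|E\|_2$ *and* $\|V\|_2\le(1+s\sigma)\|E\|_2$;
3. $\|V\|_F^2+2\|Z\|_F^2\le c_F(m,\kappa)^2\|E\|_F^2$.

*Proof.* Put $K=T_1^{-1}T_2$ and $N_*=N/\kappa$. As $\|N_*\|_2\le1$, we may define $D=(I-N_*^TN_*)^{1/2}$. The matrix

$$\begin{bmatrix}I&K\\O&N\end{bmatrix}=\operatorname{diag}(T_1^{-1},I)\,U^TAU$$

has spectral norm at most $\kappa$. Applying it to the vector $(tKx,x)$ gives

$$(1+2t-s^2t^2)\|Kx\|_2^2\le\kappa^2\|Dx\|_2^2\qquad(t\in\mathbb R).$$

Take $t=s^{-2}$ if $s>0$, and let $t\to\infty$ if $s=0$. In both cases

$$\|Kx\|_2\le s\|Dx\|_2\quad\text{for all }x.\tag{3.1}$$

This proves (1). Iterating the equation for $Z$ gives $Z=\sum_jN^jE_2Y^{j+1}$. Together with $V=T_1^{-1}E_1+KZ$, this proves (2).

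For (3), every matrix $M$ of suitable size satisfies $\|DM\|_F^2=\|M\|_F^2-\|N_*M\|_F^2$. Hence

$$\|M\|_F^2=\sum_{i=1}^m\|DN_*^{i-1}M\|_F^2.$$

Define $z,\eta\in\mathbb R^m$ by $z_i=\|DN_*^{i-1}Z\|_F$ and $\eta_i=\|DN_*^{i-1}E_2\|_F$. Then $\|z\|_2=\|Z\|_F$ and $\|\eta\|_2=\|E_2\|_F$.

Multiplying the equation for $Z$ on the left by $DN_*^{i-1}$ gives $z_i\le\kappa z_{i+1}+\eta_i$, with $z_{m+1}=0$. Therefore $z\le L\eta$ entrywise. By (3.1), we also have $\|V\|_F\le\|E_1\|_F+sz_1$. Consequently,

$$\|V\|_F^2+2\|Z\|_F^2\le\left\|H\begin{bmatrix}\|E_1\|_F\\ \eta\end{bmatrix}\right\|_2^2\le\|H\|_2^2\|E\|_F^2.\qquad∎$$

**Theorem 3.2.** *Let $\widehat A=A+\epsilon B$, where $A$ is not nilpotent and $\operatorname{Ind}(A)\le m$. Put $\gamma=\|A^\oplus\|_2$ and $\kappa=\gamma\|A\|_2$. Then*

$$\|R\|_p\le c_p(m,\kappa)\,\gamma^2\|B\|_p\quad(p=2,F),\qquad \|T_0\|_2\le(1+\kappa\sigma)\|B\|_2.$$

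*Proof.* We have $\kappa\ge\|P\|_2=1$. Replacing $\widehat A$ by $\gamma\widehat A$, we may assume $\gamma=1$. Apply Lemma 3.1 with $Y=T_1^{-1}$, $E_1=B_1$ and $E_2=B_3$. By (2.3), the $p$-norms of the four blocks of $U^TRU$ are bounded by the entries of

$$\begin{bmatrix}\|V\|_p&\|Z\|_p\\ \|Z\|_p&0\end{bmatrix}.\tag{3.2}$$

The spectral norm of a block matrix is at most that of any matrix that bounds its block norms entrywise. Thus part (2) of the lemma settles $p=2$, and part (3) settles $p=F$. The bound for $T_0$ follows from (2.5) and part (2). ∎

Next, we pass to finite perturbations. The three-block splitting below is modeled on Wedin (1973). The use of a Sylvester equation to compare invariant subspaces is classical; see Stewart (1973).

**Theorem 3.3.** *Let $A,\widetilde A\in\mathbb R^{n\times n}$. Suppose that $\operatorname{Ind}(A)\le m$ and that the core rank of $\widetilde A$ is at least that of $A$. Let $\gamma>0$ and $\kappa\ge1$ satisfy*

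$$\max\{\|A^\oplus\|_2,\|\widetilde A^\oplus\|_2\}\le\gamma,\qquad\gamma\|A\|_2\le\kappa.$$

*Then*

$$\|\widetilde A^\oplus-A^\oplus\|_p\le c_p(m,\kappa)\,\gamma^2\|\widetilde A-A\|_p\qquad(p=2,F).$$

*Proof.* We may assume $\gamma=1$ and $U=I$. Put $X=A^\oplus$, $Y=\widetilde A^\oplus$, $Q=\widetilde AY$ and $E=\widetilde A-A$. Let $E_1,E_2$ be the block rows of $E$, and let $Z$ be the second block row of $Q$.

From $QY=Y$ we obtain $Q=AQY+EY$. Hence $Z=(NZ+E_2)Y$, and Lemma 3.1 applies. Since also $YQ=Y$,

$$(Y-X)Q=(I-XA)QY-XEY=\begin{bmatrix}-V\\Z\end{bmatrix}Y,\qquad (Y-X)(I-Q)=-XP(I-Q).\tag{3.3}$$

We claim that

$$\|P(I-Q)\|_p\le\|(I-P)Q\|_p=\|Z\|_p.\tag{3.4}$$

For $p=F$, the squares of the first two norms are $\operatorname{rank}P-\operatorname{tr}PQ$ and $\operatorname{rank}Q-\operatorname{tr}PQ$, so (3.4) holds. Let $p=2$. If $\operatorname{rank}Q>\operatorname{rank}P$, the range of $Q$ meets the null space of $P$ nontrivially, and the right side is $1$. If the ranks are equal and positive, both squares equal $1-\mu^2$. Here $\mu$ is the least singular value of $U_P^TU_Q$, where $U_P,U_Q$ are orthonormal bases of the two ranges. The case $P=O$ is trivial.

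Now partition $Y-X$ by $P,I-P$ on the left and by $Q,I-Q$ on the right. By (3.3) and (3.4), its block norms are bounded by (3.2). We conclude as in Theorem 3.2. ∎

No condition is imposed on the index of $\widetilde A$. By continuity of eigenvalues, the rank hypothesis holds for every $\widetilde A$ sufficiently near $A$. Ordering two matrices by core rank gives the following consequence.

**Corollary 3.4.** *On the set of real $n\times n$ matrices with $\operatorname{Ind}(A)\le m$, $\|A\|_2\le\kappa$ and $\|A^\oplus\|_2\le1$, the map $A\mapsto A^\oplus$ is Lipschitz with constant $c_p(m,\kappa)$, for $p=2,F$.*

## 4 Extremal dual matrices

This section shows how far the preceding constants can be lowered. We use two standard parts, both in the form (2.2) with $U=I$.

**Example 1.** Let $f_1,f_2$ be the coordinate vectors of $\mathbb R^2$. Define $A$ of order $m+2$ by

$$T_1=I_2,\qquad T_2=s\,f_1e_1^T,\qquad N=\kappa J.$$

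**Example 2.** Denote the coordinate vectors of $\mathbb R^{5m+1}$ by

$$g_1,\dots,g_{3m+1},\quad w_0,\dots,w_{m-1},\quad v_0,\dots,v_{m-1}.$$

Subscripts of $g$ are taken modulo $3m+1$, so $g_0=g_{3m+1}$. Define

$$Ag_i=g_{i-1},\qquad Aw_0=-s\,g_0,\qquad Av_0=0,$$

$$Aw_j=\kappa w_{j-1},\qquad Av_j=\kappa v_{j-1}\qquad(1\le j<m).$$

Here $T_1$ is a cyclic permutation of the $g_i$, and $T_2=-s\,g_0w_0^T$.

In both examples, $\operatorname{Ind}(A)=m$ and $\|A^\oplus\|_2=1$. Each column has at most one nonzero entry, so $AA^T$ is diagonal. Its largest entry is $1+s^2=\kappa^2$, and hence $\|A\|_2=\kappa$.

We record some entries of $R$ for Example 2 and an arbitrary $B$. Since $T_1^{-1}g_i=g_{i+1}$, $w_0^TN^j=\kappa^jw_j^T$ and $v_0^TN^j=\kappa^jv_j^T$, we have

$$\omega:=w_0^TZg_{m+1}=\sum_j\kappa^jw_j^TBg_{m+2+j},\qquad \nu_i:=v_0^TZg_i=\sum_j\kappa^jv_j^TBg_{i+1+j}.$$

Formula (2.3) now gives

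$$\begin{aligned}g_{i+1}^TRg_m&=-g_i^TBg_{m+1}+s\,\omega\,g_i^Tg_0,&\qquad g_{i+1}^TRv_0&=\nu_i,\\ w_0^TRg_m&=\omega,& w_0^TRv_0&=0.\end{aligned}\tag{4.1}$$

Moreover, $ZT_2=-s(Zg_0)w_0^T$ and $Zg_0=\sum_jN^jB_3g_{j+1}$. By Lemma 2.3,

$$B_4=O\ \text{ and }\ Bg_1=\dots=Bg_m=0\quad\Longrightarrow\quad\text{the DCEPGI exists}.\tag{4.2}$$

**Theorem 4.1.** *Let $m\ge1$ and $\kappa\ge1$. Each of the following statements holds for some dual matrix with $\operatorname{Ind}(A)=m$, $\|A^\oplus\|_2=1$, $\|A\|_2=\kappa$ and $B\ne O$.*

1. *The DCEPGI exists and $\|R\|_F=c_F(m,\kappa)\|B\|_F$.*
2. *$\|R\|_2=c_2(m,\kappa)\|B\|_2$, and the DCEPGI exists if $\kappa=1$.*
3. *The DCEPGI exists and $\|R\|_2\ge\max\{\sqrt3/2,\ s/\kappa\}\,c_2(m,\kappa)\|B\|_2$.*
4. *Provided $m\ge2$, the DCEPGI exists and $\|T_0\|_2=(1+\kappa\sigma)\|B\|_2$.*

*Proof.* (1) Use Example 1. Let $(\beta,h)\in\mathbb R\times\mathbb R^m$ be a unit vector at which $H$ attains its norm. Take

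$$B_1=\beta f_1f_2^T,\qquad B_3=hf_2^T,\qquad B_2=O,\qquad B_4=O.$$

Then $\|B\|_F=1$ and $Z=Lhf_2^T$. Thus $ZT_2=O=B_4$, and the DCEPGI exists. By (2.3),

$$\|R\|_F^2=(\beta+s\,e_1^TLh)^2+2\|Lh\|_2^2=\|H\|_2^2.$$

For the remaining parts we use Example 2. Each $B$ below is a partial isometry, so $\|B\|_2=1$. Put

$$B'=-g_0g_{m+1}^T+\sum_jw_jg_{m+2+j}^T.$$

(2) Take $B=B'+\sum_jv_jg_{j+1}^T$. Then $\omega=\nu_0=\sigma$. By (4.1), the submatrix of $R$ with rows $g_1,w_0$ and columns $g_m,v_0$ is the matrix in (1.1). Hence $\|R\|_2\ge c_2(m,\kappa)$, and Theorem 3.2 gives equality. Also $Zg_0=\sigma v_0$, so

$$B_4-ZT_2=s\sigma\,v_0w_0^T.\tag{4.3}$$

This vanishes when $\kappa=1$.

(3) Take $B=B'$. The DCEPGI exists by (4.2). Write $a=1+s\sigma$ and $c=c_2(m,\kappa)$, so that $c^2=ac+\sigma^2$. By (4.1),

$$\|R\|_2^2\ge a^2+\sigma^2=(a-c/2)^2+\tfrac34c^2\ge\tfrac34c^2.$$

Furthermore, $c=a+\sigma^2/c\le(a^2+\sigma^2)/a$. Since $a\ge s\sigma$, we obtain $\|R\|_2/c\ge a/\sqrt{a^2+\sigma^2}\ge s/\kappa$.

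(4) Take $B=g_{2m+1}v_1^T+\sum_jv_jg_{2m+2+j}^T$. The DCEPGI exists by (4.2). By (2.5),

$$g_{2m+1}^TT_0v_1=1+\kappa\nu_{2m+1}=1+\kappa\sigma,$$

and Theorem 3.2 gives equality. ∎

Some loss in part (3) is unavoidable. The next theorem finds the exact spectral constant for the DCEPGI at index one, and it is smaller than $c_2(1,\kappa)$ when $\kappa>1$.

**Theorem 4.2.** *Let $A\ne O$ have index one, and suppose that the DCEPGI of $A+\epsilon B$ exists. With $\gamma,\kappa$ as in Theorem 3.2,*

$$\|R\|_2\le\left\|\begin{bmatrix}1+s&1/\kappa\\1&0\end{bmatrix}\right\|_2\gamma^2\|B\|_2.$$

*For every $\kappa\ge1$, equality occurs for some such matrix with $B\neq O$.*

*Proof.* Assume $U=I$ and $\gamma=\|B\|_2=1$. The eigenvalues of $M=T_1T_1^T+T_2T_2^T$ lie in $[1,\kappa^2]$. By Lemma 2.3, $[B_3\ \ B_4]=Z[T_1\ \ T_2]$, so $\|ZM^{1/2}\|_2\le1$.

Let $y=(y_1,y_2)$ be a unit vector, and put

$$x=(T_1^{-1})^Ty_1,\qquad\rho=\|y_1\|_2,\qquad\delta=\|y_2\|_2,\qquad\theta=\|T_2^Tx\|_2.$$

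Then $\|x\|_2\le\rho$ and $x^TMx=\rho^2+\theta^2$, while $\theta\le s\rho$ by Lemma 3.1. Since $1/\lambda\le(1+\kappa^2-\lambda)/\kappa^2$ on $[1,\kappa^2]$,

$$\|Zx\|_2^2\le x^TM^{-1}x\le\rho^2-\theta^2/\kappa^2.$$

By (2.3), the second block of $R^Ty$ is $Zx$. The first block has norm at most $\rho+\theta+\delta$. Therefore

$$\|R^Ty\|_2^2\le(\rho+\theta+\delta)^2+\rho^2-\theta^2/\kappa^2\le\big((1+s)\rho+\delta\big)^2+\rho^2/\kappa^2,$$

because the middle expression increases with $\theta$. This proves the bound.

For equality, use Example 2 with $m=1$ and the partial isometry $B=B'+\kappa^{-1}v_0(g_1-sw_0)^T$. Then $Zg_0=v_0/\kappa$ and $B_4=ZT_2$, so the DCEPGI exists. Since $\omega=1$ and $\nu_0=1/\kappa$, (4.1) exhibits the displayed $2\times2$ matrix as a submatrix of $R$. ∎

We now transfer the extremal examples to real matrices.

**Theorem 4.3.** *For $m\ge1$ and $\kappa>1$, neither constant in Theorem 3.3 can be replaced by a smaller one valid for all $n$. If $n\ge m+2$, the Frobenius constant in Corollary 3.4 is also the least possible.*

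*Proof.* Fix $1<\kappa'<\kappa$. Take the dual matrix from Theorem 4.1(1) or (2) with parameter $\kappa'$. With $\Gamma$ and $C$ from Lemma 2.3, put

$$A(t)=e^{t\Gamma}(A+tC)e^{-t\Gamma}=A+tB+O(t^2).$$

The matrix $e^{t\Gamma}$ is orthogonal, and $A+tC$ is block upper triangular. Its second diagonal block is $N$ in the first case. In the second case it is $N$ plus a multiple of $v_0w_0^T$, by (4.3). Both are nilpotent. For small $t$, the core rank is therefore constant, and

$$A(t)^\oplus=e^{t\Gamma}\operatorname{diag}\big((T_1+t(B_1+T_2Z))^{-1},O\big)e^{-t\Gamma}=A^\oplus+tR+O(t^2).$$

Put $\gamma_t=\max\{1,\|A(t)^\oplus\|_2\}$. Then $\gamma_t\to1$, so $\gamma_t\max\{\|A\|_2,\|A(t)\|_2\}\le\kappa$ for small $t$. Also

$$\frac{\|A(t)^\oplus-A^\oplus\|_p}{\gamma_t^2\|A(t)-A\|_p}\longrightarrow c_p(m,\kappa').$$

Letting $\kappa'\to\kappa$ proves the first assertion. In the Frobenius case $A(t)$ has index $m$, so $\gamma_tA$ and $\gamma_tA(t)$ belong to the set in Corollary 3.4. Adding zero diagonal blocks gives every order $n\ge m+2$. ∎

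## 5 Compact formulas and dual linear systems

In this section, a *$q$-term formula* is a sum of $q$ expressions $FBG$ or $FB^TG$. The coefficients $F,G$ may depend on $A$ in any way, so they may involve arbitrary generalized inverses. For $0\le q\le2m$, put

$$\tau_q=\sum_{i=0}^{2m-q}\kappa^{\lfloor i/2\rfloor}.$$

This is the sum of the $2m+1-q$ smallest numbers in the list

$$1;\qquad\kappa,\kappa^2,\dots,\kappa^m;\qquad1,\kappa,\dots,\kappa^{m-1}.\tag{5.1}$$

We first rewrite (2.3) without block forms. The result resembles Campbell's (1976) formula for the derivative of the Drazin inverse.

**Theorem 5.1.** *Under the hypotheses of Theorem 3.2, put $X=A^\oplus$. Then*

$$R=-XBX+\sum_j(I-XA)A^jBX^{j+2}+\sum_jX(X^T)^{j+1}B^T(A^T)^j(I-AX).\tag{5.2}$$

*For $q\le2m$, keeping $q$ suitable terms gives a spectral norm error of at most $\tau_q\gamma^2\|B\|_2$. If $\kappa=1$ and $q$ is odd, the error can be made at most $\frac12\tau_q\gamma^2\|B\|_2$.*

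*Proof.* Assume $U=I$ and $\gamma=1$. We have

$$\sum_j(I-P)A^jBX^{j+1}=\begin{bmatrix}O&O\\Z&O\end{bmatrix},\qquad I-XA=\begin{bmatrix}O&-T_1^{-1}T_2\\O&I\end{bmatrix}=(I-XA)(I-P).$$

Substitution turns (5.2) into (2.3). By Lemma 3.1, $\|I-XA\|_2\le\sqrt{1+s^2}=\kappa$. The norms of the terms in (5.2) are thus at most the numbers (5.1) times $\|B\|_2$. Keep the terms with the $q$ largest bounds.

If $\kappa=1$, then $T_2=O$ by Lemma 3.1. For $q=2k+1$, keep $-XBX$ and $k$ terms of each sum. The error has zero diagonal blocks, and each off-diagonal block has norm at most $(m-k)\|B\|_2=\frac12\tau_q\|B\|_2$. ∎

Sitha et al. (2025) apply the DCEPGI to dual linear systems. For a real right-hand side $b$, the infinitesimal part of the vector $\widehat A^\oplus b$ is $Rb$.

A *$q$-product algorithm* for $Rb$ is a deterministic procedure that knows $A$ and $b$ and requests at most $q$ products $Bx$ or $B^Tx$. It may choose each request from the earlier answers, and all other computation is unrestricted. The following proof uses the zero-answer argument of information-based complexity (Traub et al. 1988).

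**Theorem 5.2.** *Let $m\ge1$, $\kappa\ge1$ and $0\le q\le2m$. Take $A$ from Example 2 and $b=(g_m+v_0)/\sqrt2$. For every $q$-product algorithm there is a $B$ with $\|B\|_2=1$ such that the DCEPGI of $A+\epsilon B$ exists and the output is at distance at least $\tau_q/2$ from $Rb$.*

*Proof.* Let $\mathcal G=\operatorname{span}\{g_{m+1},\dots,g_{3m+1}\}$, which has dimension $2m+1$. The matrix

$$W=-g_{2m+1}g_{m+1}^T+\sum_jw_jg_{m+2+j}^T+\sum_jv_jg_{2m+2+j}^T$$

is isometric on $\mathcal G$.

Run the algorithm with $B=O$. Record the vector $x$ for each request $Bx$, and the vector $W^Tx$ for each request $B^Tx$. Let $\Pi$ be the orthogonal projector onto the subspace of $\mathcal G$ orthogonal to all recorded vectors. Then $\operatorname{rank}\Pi\ge2m+1-q\ge1$.

Both matrices $\pm W\Pi$ have norm one and answer every recorded request by zero. The algorithm therefore gives the same output for both. Both satisfy (4.2), so the DCEPGI exists for both. Since $R$ is linear in $B$, the two correct answers are negatives of each other. It suffices to show that $\|Rb\|_2\ge\tau_q/2$ for $B=W\Pi$.

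Consider the unit vector

$$y=\frac1{\sqrt2}\Big(g_{2m+2}+\frac{s\,g_1+w_0}{\kappa}\Big).$$

For this $B$ we have $g_0^TB=0$ and $\nu_0=0$. Writing $\pi_i=g_i^T\Pi g_i$, we obtain from (4.1)

$$\begin{aligned}2y^TRb&=-g_{2m+1}^TBg_{m+1}+\frac{s^2+1}{\kappa}\,\omega+\nu_{2m+1}\\&=\pi_{m+1}+\sum_j\kappa^{j+1}\pi_{m+2+j}+\sum_j\kappa^j\pi_{2m+2+j}.\end{aligned}$$

The numbers $\pi_{m+1},\dots,\pi_{3m+1}$ lie in $[0,1]$ and have sum at least $2m+1-q$. Their coefficients are exactly the numbers (5.1). Hence $2y^TRb\ge\tau_q$. ∎

**Corollary 5.3.** *A formula that gives the infinitesimal part of the DCEPGI whenever it exists and $\operatorname{Ind}(A)=m$ needs $2m+1$ terms in the worst case, and this number suffices. For $\kappa=1$ and odd $q\le2m$, the least worst-case spectral norm error of a $q$-term formula is exactly $\frac12(2m+1-q)\gamma^2\|B\|_2$.*

*Proof.* A $q$-term formula can be applied to $b$ with $q$ products. Now combine Theorems 5.1 and 5.2. ∎

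Sitha et al. (2025, Theorem 5.1) ask when the one-term expression $-A^\oplus BA^\oplus$ equals $R$. By the case $q=1$, when $\kappa=1$ this expression has the least worst-case error of all one-term formulas, namely $m\gamma^2\|B\|_2$.

## 6 Conclusion

We have found the exact Frobenius norm constant for the DCEPGI at every index and condition number. We have also found the exact spectral norm constant when the exponent in (2.1) is free, and for the DCEPGI when $m=1$ or $\kappa=1$. The compact formula can be reduced to $2m+1$ terms and, in general, no further.

The following questions remain open.

- What is the exact spectral norm constant for the DCEPGI when $m\ge2$ and $\kappa>1$? It lies between $\max\{\sqrt3/2,s/\kappa\}\,c_2(m,\kappa)$ and $c_2(m,\kappa)$.
- Can randomized algorithms approximate $Rb$ substantially better than Theorem 5.2 allows deterministic ones to?
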